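# A Short Convergence Proof for Adaptive Task Resampling, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive data mixing trains one model on many tasks by sampling more often from tasks with high loss. The main theorem of Corrado et al. (2025) states that their resampling algorithm, AMA-S, comes within $\epsilon$ of the minimax loss. However, this theorem is false as printed: on two affine losses, the error tends to $1/8$ for every low-regret learner. We prove a corrected theorem by a short argument that uses only $1+y\le e^y$ and Markov's inequality. With the original parameters, AMA-S attains twice the minimax loss in expectation, up to $\epsilon$, and the factor two cannot be improved. With retuned parameters, it satisfies the original inequality and has the advertised $O(1/\sqrt T)$ rate in expectation. Replacing $e^x$ by $1/(1-x)$ in the update gives this rate with high probability, by the same proof.

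## 1 Introduction

A model trained on several tasks is often judged by the task on which it does worst. AMA-S (Corrado et al., 2025) targets this criterion by letting the bandit algorithm EXP3 (Auer et al., 2002) choose which task the learner sees next. Analyses of such methods usually combine a second-order regret bound for exponential weights with a concentration inequality. We ask: *how little is needed to prove that task resampling converges?*

The statement must be repaired first. The theorem of Corrado et al. cannot be proved at its printed strength, because it is false. It spends half of the sampling probability on the uniform distribution. This is harmless when some model has zero loss on all tasks, but in general it moves the learner away from the minimax solution.

The corrected theorem needs very little. The uniform part of the sampling distribution prevents the task weights from growing too fast, on every sample path. Importance weighting prevents a task with high loss from keeping a small weight. Comparing these two facts finishes the proof.

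Our contributions are as follows:

1. We refute the printed theorem, whether it is read surely, with high probability, or in expectation (Proposition 3.1).
2. We prove a corrected theorem without a second-order expansion, a variance calculation, or a Bernstein-type inequality (Theorem 3.2).
3. We deduce guarantees for the printed parameters, and we give parameters under which the printed inequality does hold (Corollary 3.3).

## 2 The Setup

There are $k\ge2$ tasks. The average loss of a model $\theta\in\Theta$ on dataset $i$ is $L_i(\theta)\in[0,1]$. For iterates $\theta_1,\dots,\theta_T$, write

$$\mathrm{OPT}=\min_{\theta\in\Theta}\max_{i\in[k]}L_i(\theta),\qquad \bar L_i=\frac1T\sum_{t=1}^TL_i(\theta_t).$$

Fix a smoothing parameter $c\in(0,1)$, a step size $\eta>0$, and an update factor $\varphi$. All weights start at $w_{1,i}=1$. Round $t$ has four steps:

1. The $\alpha$-player sets $W_t=\sum_iw_{t,i}$, $\;q_{t,i}=w_{t,i}/W_t$, and $\alpha_{t,i}=(1-c)q_{t,i}+c/k$.
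2. The $\theta$-player picks $\theta_t\in\Theta$, possibly using $\alpha_t$ and the past.
3. A task $i_t$ is drawn from $\alpha_t$, and $L_{i_t}(\theta_t)$ is observed.
4. The weights become $w_{t+1,i}=w_{t,i}\,\varphi(x_{t,i})$, where $x_{t,i}=\mathbf 1\{i_t=i\}\,\eta L_i(\theta_t)/\alpha_{t,i}$.

The choice $\varphi(x)=e^x$ is **AMA-S** as analyzed in Appendix A of Corrado et al. We call $\varphi(x)=1/(1-x)$ the **reciprocal variant**, and use it only when $\eta\le c/k$, so that $x_{t,i}<1$.

Let $\mathbb E_t$ denote expectation given everything before the draw of $i_t$. Then

$$\mathbb E_t\,x_{t,i}=\eta L_i(\theta_t).\tag{1}$$

**Definition 2.1.** The $\theta$-player is *$C$-low-regret* if every sequence $i_1,\dots,i_T$ gives

$$\sum_{t=1}^TL_{i_t}(\theta_t)\le\min_{\theta\in\Theta}\sum_{t=1}^TL_{i_t}(\theta)+C\sqrt T.$$

The right side is at most $T\cdot\mathrm{OPT}+C\sqrt T$.

**Example 1.** If $\Theta=[0,1]$ and all losses are affine with slopes in $[-1,1]$, then projected gradient descent is $1$-low-regret (Zinkevich, 2003).

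We can now state the result under discussion.

**Printed claim** (Corrado et al., 2025, Theorem 3.2). *Let $\epsilon,\delta\in(0,1)$, and run AMA-S with $c=1/2$ and $\eta=1/(4k)$ against a $C$-low-regret player. If $T\ge\max(64C^2/\epsilon^2,\;32k\log k/\epsilon)$, then*

$$\max_i\bar L_i\le\mathrm{OPT}+\epsilon.\tag{2}$$

Three details are taken from their proof rather than their statements: the value $c=1/2$, the nonnegativity of the losses, and the sum on the right of Definition 2.1. Their proof also indicates that (2) is meant to hold with probability $1-\delta$.

## 3 Convergence of AMA-S

We first show why the printed claim fails, and then state what holds in its place. All proofs are in Appendix A.

### 3.1 A Counterexample

No task is ever sampled with probability above $p:=1-c+c/k$. The learner can therefore profit from sacrificing one task, however large the weight of that task becomes.

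**Proposition 3.1.** *For $v\in(0,1)$, let $\Theta=[0,1]$ and*

$$L_1(\theta)=1-(1-v)\theta,\qquad L_i(\theta)=v\theta\quad(i\ge2).$$

*Then $\mathrm{OPT}=v$. Run AMA-S with any $c$ and $\eta$ against any $C$-low-regret player.*

*(a) If $v>p$, then $\displaystyle\mathbb E[1-\bar L_1]\le\frac{1-v}{v-p}\cdot\frac C{\sqrt T}$.*

*(b) If $v=1/2$, then $\bar L_1\ge1-C/\sqrt T$ with probability at least $(1-1/k)^T$.*

Low-regret players exist here by Example 1. Take $k=2$, $c=1/2$, $v=7/8$ and $\epsilon=1/16$. Then $p=3/4$ and $\mathrm{OPT}+\epsilon=1-\epsilon$. At every horizon allowed by the printed claim, part (a) gives $\mathbb E[1-\bar L_1]\le\epsilon/8$. So (2) fails in expectation, and by Markov's inequality it fails with probability at least $7/8$.

The same calculation works for any $k$ and any fixed $c$, with $v=(1+p)/2$ and $\epsilon=(1-p)/4$. Part (b), with $\epsilon\le1/4$, shows that no choice of $c$ and $\eta$ gives (2) with probability $1-\delta$ at a horizon independent of $\delta$.

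The error in the original proof is in its Step 4. The exponentiated-gradient bound of its Step 2 contains the term $\sum_t(q_{t,i_t}/\alpha_{t,i_t})L_{i_t}(\theta_t)$, and Step 4 drops this term. Separately, its Step 1 needs $T$ of order $k\log(k/\delta)/\epsilon^2$, which the theorem does not assume.

### 3.2 Theoretical Analysis

The following theorem covers both update rules and all step sizes up to $c/k$.

**Theorem 3.2.** *Let $0<\eta\le c/k$ and $\delta\in(0,1)$, and let the $\theta$-player be $C$-low-regret. Put*

$$B=\frac{\mathrm{OPT}+C/\sqrt T}{1-c},\qquad\kappa=\begin{cases}1+\eta k/c&\text{for AMA-S},\\1&\text{for the reciprocal variant.}\end{cases}$$

*(a) AMA-S satisfies*

$$\max_i\mathbb E\bar L_i\le B+\frac{\log k}{\eta T}.$$

*(b) For either rule, with probability at least $1-\delta$,*

$$\max_i\bar L_i\le\kappa\left(B+\frac{\log(k^2/\delta)}{\eta T}\right).$$

The factor $1/(1-c)$ in $B$ cannot be replaced by a smaller constant that is valid for all $k$. In Proposition 3.1(a), the ratio $\mathbb E\bar L_1/\mathrm{OPT}$ tends to $1/v$ as $T\to\infty$. We may take $v$ arbitrarily close to $p$, and $p\to1-c$ as $k\to\infty$.

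Specific parameters give the following guarantees.

**Corollary 3.3.** *Let $\epsilon,\delta\in(0,1)$, let the $\theta$-player be $C$-low-regret, and let $T\ge64C^2/\epsilon^2$. Each row below holds. Rows 2, 4 and 5 hold with probability at least $1-\delta$.*

| | Rule | $c$ | $\eta$ | $T$ is also at least | Guarantee |
|---|---|---|---|---|---|
| 1 | AMA-S | $\frac12$ | $\frac1{4k}$ | $32k\log k/\epsilon$ | $\max_i\mathbb E\bar L_i\le2\,\mathrm{OPT}+\epsilon$ |
| 2 | AMA-S | $\frac12$ | $\frac1{4k}$ | $\max(32\log k,\,24\log\frac1\delta)\,k/\epsilon$ | $\max_i\bar L_i\le3\,\mathrm{OPT}+\epsilon$ |
| 3 | AMA-S | $\frac\epsilon2$ | $\frac\epsilon{2k}$ | $6k\log k/\epsilon^2$ | $\max_i\mathbb E\bar L_i\le\mathrm{OPT}+\epsilon$ |
| 4 | AMA-S | $\frac\epsilon4$ | $\frac{\epsilon^2}{16k}$ | $48k\log(k^2/\delta)/\epsilon^3$ | $\max_i\bar L_i\le\mathrm{OPT}+\epsilon$ |
| 5 | reciprocal | $\frac\epsilon2$ | $\frac\epsilon{2k}$ | $6k\log(k^2/\delta)/\epsilon^2$ | $\max_i\bar L_i\le\mathrm{OPT}+\epsilon$ |

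Rows 1 and 2 use the printed parameters. When $\mathrm{OPT}=0$ and $\delta\ge k^{-4/3}$, row 2 is the printed claim with its exact constants. Row 4 is inequality (2) for the unchanged update rule and arbitrary $\mathrm{OPT}$. Rows 3 and 5 give the advertised $O(1/\sqrt T)$ rate. None of the rows assumes convexity.

## 4 Related Work

**Minimax Training by Resampling.** Using EXP3 to play a zero-sum game goes back to Auer et al. (2002, Section 9). Shalev-Shwartz and Wexler (2016) use it with $c=1/2$ to minimize the largest loss in the realizable case, and Corrado et al. (2025) build on their argument. For general $\mathrm{OPT}$, square-root rates are known for other samplers, namely EXP3.P (Soma et al., 2022) and EXP3-IX (Zhang et al., 2023). Corrado et al. (2026) state a guarantee of the form (2) for a different game, in which all task losses are observed in every round.

**Analyses of EXP3.** Tracking the total weight is the method of Auer et al. (2002). The work closest to ours is that of Audibert and Bubeck (2010), who showed that uniform exploration can absorb the second-order term of that analysis; see also Audibert (2010, Theorem 28). In bandit terms, Theorem 3.2(a) is essentially their bound, which they obtain for the slightly larger range $\eta\le5c/(4k)$. They expand the exponential to second order and then cancel the remainder. Step 1 of our proof replaces this with one rational inequality.

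**High-Probability Bounds.** The reciprocal variant is exponential weights with the logarithmic reward estimate $-\beta^{-1}\log(1-\beta g/p)$ of Audibert and Bubeck (2010, Theorem 21), taken at $\beta=\eta$. Here $g$ is the observed reward and $p$ is its sampling probability. The exponential supermartingale in our Step 3 is a standard device, used by them and by Neu (2015).

Neu's analysis of EXP3-IX is the simplest earlier high-probability proof we know. It uses the second-order inequality for exponential weights, a separate calculation for the bias of the estimates, and a concentration lemma applied both to the comparator and to the second-order and bias terms. Our proof has no second-order or bias term to control, and it applies Markov's inequality once. We claim the counterexample and this shorter argument as contributions, but not the algorithms or the square-root rate.

## 5 Conclusion

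With constant smoothing, AMA-S need not converge to the minimax loss, and the worst-case loss factor approaches $1/(1-c)$ as the number of tasks grows. With smoothing proportional to the target accuracy, it does converge. Both upper bounds follow from one pathwise estimate, in which the exploration floor $c/k$ cancels the denominator in $e^x\le1/(1-x)$.

## 6 Limitations

**The statement is changed.** Since the printed claim is false, each row of Corollary 3.3 modifies it. Our counterexamples leave open one further reading: a bound in expectation with $\eta=1/(4k)$ and with $c$ depending on $\epsilon$.

**High probability for the unchanged update.** Row 4 needs order $1/\epsilon^3$ rounds. We do not know whether order $1/\epsilon^2$ suffices without modifying the update.

**The game is idealized.** Like Corrado et al., we analyze one exact task loss per round, not their mini-batch implementation. Our results do not bear on their experiments.

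## Appendix A: Theory

### A.1 Lemmas

Let $\rho=\eta k/c$, which is at most $1$ under the hypothesis of Theorem 3.2. Since $\alpha_{t,i}>c/k$, every $x_{t,i}$ lies in $[0,\rho)$.

**Lemma A.1.** *For $0\le x<\rho\le1$, both update rules satisfy*

$$\varphi(x)\le\frac1{1-x}\qquad\text{and}\qquad\frac1{\varphi(x)}\le1-\frac x\kappa.$$

*Proof.* For the reciprocal variant, both are equalities. For AMA-S, the first is $e^{-x}\ge1-x$, and the second is $e^{-x}\le\frac1{1+x}=1-\frac x{1+x}\le1-\frac x{1+\rho}$. ∎

### A.2 Proof of Theorem 3.2

**Step 1: No weight grows too fast.** Fix $t$, and write $j=i_t$, $\ell=L_j(\theta_t)$ and $x=\eta\ell/\alpha_{t,j}$. Because $\eta\ell\le c/k$, we have $\alpha_{t,j}-\eta\ell\ge(1-c)q_{t,j}$. Only weight $j$ changes, so Lemma A.1 gives

$$\frac{W_{t+1}}{W_t}\le1+q_{t,j}\,\frac x{1-x}=1+\frac{\eta\ell\,q_{t,j}}{\alpha_{t,j}-\eta\ell}\le1+\frac{\eta\ell}{1-c}\le\exp\Big(\frac{\eta\ell}{1-c}\Big).$$

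Multiply over $t$, and use $W_1=k$ and Definition 2.1. On every sample path and for every $i$,

$$w_{T+1,i}\le W_{T+1}\le k\,e^{\eta TB}.\tag{3}$$

**Step 2: The bound in expectation.** For AMA-S, $\log w_{T+1,i}=\sum_tx_{t,i}$, which has mean $\eta T\,\mathbb E\bar L_i$ by (1). Taking logarithms and expectations in (3) proves (a).

**Step 3: The bound with high probability.** By Lemma A.1 and (1),

$$\mathbb E_t\,\frac{w_{t,i}}{w_{t+1,i}}\le1-\frac{\eta L_i(\theta_t)}\kappa\le e^{-\eta L_i(\theta_t)/\kappa}.$$

Hence $\exp\big(\frac\eta\kappa\sum_{s<t}L_i(\theta_s)\big)/w_{t,i}$ is a supermartingale that starts at $1$. In particular, $\mathbb E\big[e^{\eta T\bar L_i/\kappa}/w_{T+1,i}\big]\le1$. Bound the denominator by (3) and sum over $i$:

$$\mathbb E\exp\Big(\frac{\eta T}\kappa\max_i\bar L_i\Big)\le k^2e^{\eta TB}.$$

Markov's inequality proves (b). ∎

### A.3 Additional Results

**Proof of Corollary 3.3.** Throughout, $C/\sqrt T\le\epsilon/8$.

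In rows 1 and 2, we have $B\le2\,\mathrm{OPT}+\epsilon/4$, $\;\log k/(\eta T)\le\epsilon/8$, and $\kappa=3/2$. Part (a) gives row 1. In row 2, also $\log(1/\delta)/(\eta T)\le\epsilon/6$, so part (b) gives the bound

$$\tfrac32\left(2\,\mathrm{OPT}+\tfrac\epsilon4+\tfrac\epsilon4+\tfrac\epsilon6\right)=3\,\mathrm{OPT}+\epsilon.$$

In rows 3–5, the theorem bounds a quantity $y\in[0,1]$ by $(1+u)(B+R)$, where $R$ is the logarithmic term. Here $u=0$ in rows 3 and 5, and $u=\epsilon/4$ in row 4. Multiply by $(1-c)/(1+u)$, which is at least $1-c-u$, and use $y\le1$:

$$y\le\mathrm{OPT}+C/\sqrt T+c+u+R.$$

In each row, $c+u=\epsilon/2$ and $R\le\epsilon/3$. Since $\frac18+\frac12+\frac13<1$, the claims follow. ∎

**Proof of Proposition 3.1.** We have $L_1\ge v$ on $\Theta$, and all losses equal $v$ at $\theta=1$. So $\mathrm{OPT}=v$. Comparing with $\theta=0$ in Definition 2.1 gives

$$\sum_{t=1}^T\big(L_{i_t}(\theta_t)-L_{i_t}(0)\big)\le C\sqrt T.\tag{4}$$

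(a) Since $\alpha_{t,1}\le p$, the $t$-th summand has conditional mean

$$-\alpha_{t,1}(1-v)\theta_t+(1-\alpha_{t,1})v\theta_t=(v-\alpha_{t,1})\theta_t\ge(v-p)\theta_t.$$

Take expectations in (4), and use $1-\bar L_1=\frac{1-v}T\sum_t\theta_t$.

(b) Until task 1 is first drawn, its weight is the smallest, so $\alpha_{t,1}\le1/k$. It is therefore never drawn with probability at least $(1-1/k)^T$. On that event, (4) reads $\frac12\sum_t\theta_t\le C\sqrt T$, and its left side equals $T(1-\bar L_1)$. ∎

**Proof of Example 1.** Let $g_t$ be the slope of $L_{i_t}$, let $s=1/\sqrt T$, and let $\theta_{t+1}$ be the projection of $\theta_t-sg_t$ onto $[0,1]$. For every $\theta\in[0,1]$,

$$(\theta_{t+1}-\theta)^2\le(\theta_t-\theta)^2-2sg_t(\theta_t-\theta)+s^2.$$

Summing over $t$ gives $\sum_tg_t(\theta_t-\theta)\le\frac1{2s}+\frac{sT}2=\sqrt T$. The left side is the regret against $\theta$. ∎
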